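\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathsf{E}}

\title{A short proof of asymptotic normality for case-control logistic regression with external summary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A case-control sample determines the slope of a logistic regression, but neither the intercept nor the prevalence. Shi, Liu, Zheng and Yu (2024) recover both by adding an external estimate of a covariate moment to the empirical likelihood. Their main theorem is that the resulting estimator is asymptotically normal. We give a short, self-contained proof. Comparison with one explicit feasible point shows that the fitted weights are close to uniform, and the theorem then follows from an exact first-order equation. The Lagrange multiplier is never bounded or expanded, and the profile likelihood is not used. The argument covers every global maximizer and also proves that one exists. We correct a rank-one term in the original evaluation of the limiting variance, and supply a hypothesis needed for the almost sure form of the consistency theorem.
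\end{abstract}

\noindent{\em MSC:} 62D05 \ 62J12\\
\noindent{\em Some key words}: Case-control sampling; Data integration; Empirical likelihood; Hellinger distance.

\section{Introduction}\label{intro}

A case-control study samples subjects with and without an outcome separately, in numbers chosen by the investigator. Under the logistic model, the slope may be estimated as though the sampling were prospective (Prentice \& Pyke, 1979). The intercept, however, is confounded with the population proportion of cases, about which the design says nothing.

Information from outside the study can be brought in through constraints on an empirical likelihood. Qin et al.\ (2015) did this with known covariate-specific prevalences, and Yuan et al.\ (2022) treated general estimating equations in two-sample density ratio models. Zhang et al.\ (2020) allowed for noise in the external summary by means of a quadratic penalty; see Huang et al.\ (2026) for recent developments. Shi et al.\ (2024), referred to below as SLZY, combined these devices to estimate the intercept and the prevalence. Their main result, Theorem 2, gives the limiting normal law of the estimator. It rests on their Theorem 1, which concerns consistency.

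The usual proof of such results, which SLZY follow, is that of Qin \& Lawless (1994). One bounds and expands the Lagrange multiplier uniformly over a ball of radius $n^{-1/3}$. One then expands the profile likelihood on the boundary of the ball to trap a local maximum. Finally, one expands the score jointly in the parameter and the multiplier, and computes its derivative and covariance block by block. For identically distributed data, global maximizers were treated by Newey \& Smith (2004) and Liang \& Chen (2023), again through a series of estimates for the dual problem.

In this paper we work with the weights instead. There are three steps. First, a single likelihood comparison shows that the fitted weights can be ignored in the law of large numbers, and this gives consistency. Second, the multiplier is eliminated exactly from the first-order conditions, leaving an equation that is linearized at once. Third, the influence function has mean zero among the cases and among the controls, so its variance needs no correction for stratification. From probability theory we use only textbook limit theorems for independent sums. No asymptotic result on empirical likelihood or logistic regression is assumed.

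The ingredients have precedents. Our change of variables is the one behind Prentice \& Pyke (1979) and Qin \& Zhang (1997). The comparison point uses the regression weights of Deville \& S\"arndal (1992). Arguing directly on the weights appears, for confidence regions, in Duchi et al.\ (2021) and Namkoong (2026). Passing from a likelihood inequality to a Hellinger bound is standard (van de Geer, 2000). The exact first-order equation is an analogue of Theorem 2.3 of Newey \& Smith (2004). That stratification leaves no trace in the variance was found, in the problem without a penalty, by Yuan et al.\ (2022, Theorem 1). Our contribution is to combine these ideas so that the asymptotic analysis of the multiplier and the block calculations both disappear.

Section \ref{method} defines the estimator. Section \ref{thresu} states the results and relates them to the statements of SLZY, two of which need correction. Section \ref{example} justifies the corrections by an example, and Section \ref{conclu} closes with some remarks. The proofs are in the Appendix.

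\section{Method}\label{method}

\subsection{Notation and set-up}

Let $Y\in\{0,1\}$ and $X\in\mathbb{R}^p$ satisfy
\[
\mathsf{P}(Y=1\mid X=x)=\frac{\exp(\alpha+\beta^\top x)}{1+\exp(\alpha+\beta^\top x)}.
\]
Write $f_y$ for the density of $X$ given $Y=y$, and $\E_y$ for the corresponding expectation. The internal data $(y_i,x_i)$, $i=1,\ldots,n$, consist of the first $n_1$ terms of an i.i.d.\ sequence of cases and the first $n_0$ terms of an independent i.i.d.\ sequence of controls. As in SLZY, the fraction $r=n_1/n\in(0,1)$ is treated as a constant. The remark at the end of Appendix A.1 covers a fraction that only converges. An independent external study of size $N$ reports an estimate $\tilde\mu$ of $\mu=\E[h(X)]$, where $h:\mathbb{R}^p\to\mathbb{R}^q$ is known.

For a function $a(y,x)$, put
\[
\Pn a=\frac1n\sum_{i=1}^n a(y_i,x_i),\qquad Pa=(1-r)\E_0\,a(0,X)+r\E_1\,a(1,X).
\]
Thus $\Pn a$ has expectation $Pa$. Weights $w=(w_1,\ldots,w_n)$ are averaged in the same way, so that $\Pn(wa)=n^{-1}\sum_i w_ia(y_i,x_i)$. We write $a^{\otimes2}=aa^\top$.

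\subsection{Identifiability issue}

Let $\pi=\mathsf{P}(Y=1)=1/(1+e^\gamma)$ and $\alpha^\ast=\alpha+\gamma$. The parameter is $\theta=(\gamma,\alpha^\ast,\beta^\top,\mu^\top)^\top$, with true value $\theta_0$. Let $L$ be the matrix for which $L\theta=\mu$, and let $z=(0,1,x^\top,0^\top)^\top$, so that $\theta^\top z=\alpha^\ast+\beta^\top x$. Define
\[
\delta=\exp(\theta^\top z),\qquad
H(x;\theta)=\begin{pmatrix}\delta-1\\ (\pi\delta+1-\pi)h(x)-\mu\end{pmatrix}.
\]
Bayes' formula gives $f_1=\delta f_0$ at $\theta_0$. With $\mu^y=\E_y[h(X)]$, we have $\mu_0=\pi_0\mu^1+(1-\pi_0)\mu^0$, and hence
\begin{equation}\label{ident}
\E_0H(X;\gamma,\alpha_0^\ast,\beta_0,\mu_0)=\begin{pmatrix}0\\ (\pi-\pi_0)(\mu^1-\mu^0)\end{pmatrix}.
\end{equation}
The external moment therefore identifies $\gamma$ exactly when $\mu^1\neq\mu^0$.

\subsection{Estimation}

Fix a parameter space $\Theta$ and a positive-definite $q\times q$ matrix $W$. The estimator $\hat\theta_W$ of SLZY maximizes
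\begin{equation}\label{orig}
\sum_{i=1}^n\left(y_i\theta^\top z_i+\log p_i\right)-\frac N2(\tilde\mu-\mu)^\top W^{-1}(\tilde\mu-\mu)
\end{equation}
over $\theta\in\Theta$ and $p_i\geqslant0$, subject to $\sum_ip_i=1$ and $\sum_ip_iH(x_i;\theta)=0$. Any measurable choice of maximizer is allowed. Their function $l_W(\theta,\nu)$ is (\ref{orig}) with $\log p_i$ replaced by $-\log\{1+\nu^\top H(x_i;\theta)\}$. As in their proof, $\hat\nu_W$ denotes the Lagrange multiplier, for which $n\hat p_i=1/\{1+\hat\nu_W^\top H(x_i;\hat\theta_W)\}$.

We change variables by setting
\[
D=1-r+r\delta,\qquad s=r\delta/D,\qquad g=H/D,\qquad w_i=np_iD(x_i;\theta).
\]
Since $D-1$ is $r$ times the first component of $H$, the problem becomes
\begin{equation}\label{primal}
\mbox{maximize } R(\theta)+\Pn\log w\quad\mbox{subject to}\quad w\geqslant0,\quad \Pn w=1,\quad \Pn\{wg(\theta)\}=0,
\end{equation}
where
\[
R(\theta)=\Pn(y\theta^\top z-\log D)-\frac{N}{2n}(\tilde\mu-\mu)^\top W^{-1}(\tilde\mu-\mu).
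\]
Up to a constant, $R$ is a logistic log-likelihood minus a quadratic. It does not involve $\gamma$, and
\begin{equation}\label{deriv}
\begin{split}
\nabla R&=\Pn\{(y-s)z\}+(N/n)L^\top W^{-1}(\tilde\mu-\mu),\\
-\nabla^2R&=\Pn\{s(1-s)z^{\otimes2}\}+(N/n)L^\top W^{-1}L.
\end{split}
\end{equation}
With $\nu_0=(r,0^\top)^\top$ we have $D=1+\nu_0^\top H$, so that
\begin{equation}\label{lw}
n^{-1}l_W(\theta,\nu)=R(\theta)-\Pn\log\{1+(\nu-\nu_0)^\top g(\theta)\}.
\end{equation}

Write $\dot g=\partial g/\partial\theta^\top$, and let $D_0$, $s_0$, $g_0$, $\dot g_0$ denote values at $\theta_0$. Under $P$ the covariate has density $D_0f_0$. Consequently $Pg(\theta)=\E_0H(X;\theta)$ whenever $(\alpha^\ast,\beta)=(\alpha_0^\ast,\beta_0)$, and
\begin{equation}\label{centre}
P(y=1\mid x)=s_0,\qquad Pg_0=0.
\end{equation}

\section{Theoretical results}\label{thresu}

Throughout, $n\to\infty$ and $n/N\to c\in(0,\infty)$. The four conditions of SLZY are as follows.

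\medskip
\noindent{\it Condition 1}. \ $\Theta$ is compact and contains a neighbourhood of $\theta_0$.

\noindent{\it Condition 2}. \ The only root $\mu$ of $\E_0H(X;\gamma_0,\alpha^\ast_0,\beta_0,\mu)=0$ is $\mu_0$.

\noindent{\it Condition 3}. \ $X$ and $h(X)$ have finite third moments, and no affine hyperplane carries the law of $X$.

\noindent{\it Condition 4}. \ $\sqrt N(\tilde\mu-\mu_0)$ converges in law to $N(0,V)$.
\medskip

\noindent Condition 2 holds automatically. Define
\begin{gather*}
A=P\{s_0(1-s_0)z^{\otimes2}\},\qquad B=Pg_0^{\otimes2},\qquad G=P\dot g_0,\\
K=A+G^\top B^{-1}G,\qquad J_W=K+c^{-1}L^\top W^{-1}L.
\end{gather*}
The limiting variance of SLZY is built from the inverses of $B$ and $J_W$ (see Appendix A.2), so their theorem presupposes that these exist. We make this explicit.

\medskip
\noindent{\it Condition 5}. \ $B$ is nonsingular and $\mu^1\neq\mu^0$.
\medskip

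\noindent This is equivalent to the existence of the two inverses. Indeed, by Condition 3, $t^\top J_Wt=0$ if and only if $t$ lies on the $\gamma$-axis and $Gt=0$. By (\ref{ident}), the $\gamma$-column of $G$ vanishes if and only if $\mu^1=\mu^0$.

We begin with existence and consistency.

\begin{thm}\label{thm1}
Assume Conditions 1--5. With probability tending to one, the maximum in (\ref{orig}) is attained, and every maximizer satisfies
\[
\|\hat\theta_W-\theta_0\|<n^{-1/3},\qquad \nabla l_W(\hat\theta_W,\hat\nu_W)=0.
\]
If $\tilde\mu-\mu_0=o(n^{-1/3})$ almost surely, as holds for the running mean of an i.i.d.\ external sample, then with probability one these statements hold for all large $n$.
\end{thm}

\noindent In particular, maximizing over the ball of radius $n^{-1/3}$, as in the proof of SLZY, gives the same estimator as maximizing over $\Theta$. The main theorem is the following.

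\begin{thm}\label{thm2}
Assume Conditions 1--5. Then $\sqrt n(\hat\theta_W-\theta_0)$ converges in law to $N(0,\Sigma_W)$, where
\begin{equation}\label{sigma}
\Sigma_W=J_W^{-1}\left(K+c^{-1}L^\top W^{-1}VW^{-1}L\right)J_W^{-1}.
\end{equation}
\end{thm}

These statements differ from those of SLZY in two respects, and Section \ref{example} shows that both changes are forced. First, SLZY assert Theorem \ref{thm1} with probability one without any almost sure assumption on $\tilde\mu$. Second, although (\ref{sigma}) is the matrix defined in their equation (16), their subsequent evaluation of it gives
\begin{equation}\label{printed}
\Sigma_W-\frac{ee^\top}{r(1-r)},\qquad e=(1,1,0^\top,0^\top)^\top,
\end{equation}
as we verify in Appendix A.2. The extra term has no effect on $\alpha=\alpha^\ast-\gamma$, $\beta$ or $\mu$. It understates the variances for $\gamma$, $\alpha^\ast$ and the prevalence.

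Both efficiency corollaries of SLZY remain true. In them we assume Conditions 1--5 and that $V$ is positive definite.

\begin{cor}\label{cor1}
For every $W$ we have $\Sigma_W\geqslant\Sigma_V=J_V^{-1}$. The limit $N(0,\Sigma_V)$ is also obtained when $W$ is a consistent estimator of $V$.
\end{cor}

\begin{cor}\label{cor2}
Suppose a component of $h$ is deleted and Condition 5 still holds. Then the optimal limiting variance-covariance matrix of the remaining parameters is at least as large as before.
\end{cor}

\section{An example}\label{example}

Take $p=q=1$, $h(x)=x$, $r=1/2$, $N=n$ and $W=V=\mathsf{Var}(X)$. Let the controls be $N(-1/2,1)$ and the cases $N(1/2,1)$, with any prevalence in $(0,1)$. Then $\alpha_0^\ast=0$, $\beta_0=1$ and $s_0=1/(1+e^{-x})$. Conditions 2--5 hold when $\tilde\mu$ is the external sample mean.

\subsection{The limiting variance}

Let $u=(1/4,0)^\top$, so that $u^\top g=s-1/2$. Since $|s_0-1/2|\leqslant|x|/4$,
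\[
u^\top Bu=P(s_0-1/2)^2\leqslant\frac5{64},\qquad P\{s_0(1-s_0)\}\geqslant\frac{11}{64}.
\]
By symmetry, $u^\top Gt=P\{s_0(1-s_0)\}\,t_2$, where $t_2$ is the $\alpha^\ast$-coordinate of $t$. The Cauchy--Schwarz inequality gives
\[
t^\top J_Vt\geqslant\frac{(u^\top Gt)^2}{u^\top Bu}\geqslant\frac{121}{320}\,t_2^2 .
\]
So the diagonal entry of $\Sigma_V=J_V^{-1}$ for $\alpha^\ast$ is at most $320/121<3$. Formula (\ref{printed}) subtracts $4$ from this entry and yields a negative variance.

\subsection{Almost sure consistency}

Consider a stationary point of $l_W$ with $\beta>0$, and put $np_i=1/\{1+\nu^\top H(x_i;\theta)\}$. The $\nu$-equation gives $\sum_ip_i=\sum_ip_i\delta_i=1$. The $\gamma$-equation reads $\nu_2\sum_ip_i(\delta_i-1)x_i=0$. This sum is the covariance of $x$ with a strictly increasing function of $x$, so it is positive and $\nu_2=0$. The $\mu$-equation then gives $\mu=\tilde\mu$.

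Now add to the external sample mean a Bernoulli variable with mean $1/n$, independently for each $n$. Condition 4 is unaffected. By the Borel--Cantelli lemma, almost surely $|\tilde\mu-\mu_0|>1/2$ for infinitely many $n$. For all large such $n$, no stationary point of $l_W$ has $\|\theta-\theta_0\|\leqslant n^{-1/3}$.

\section{Concluding remarks}\label{conclu}

The proof uses three features of the model. The function $R$ is strongly concave on bounded sets in every parameter except $\gamma$. The constraint identifies $\gamma$ once the other parameters are known. Finally, the fitted probability $s$ is an affine function of $g$, which is why stratification does not enter the variance. Other biased sampling designs with external summaries may share these features, but we have not examined them.

\section*{Appendix}

\subsection*{A.1\quad Proof of theorems and corollaries}

Let $m=\|z\|+\|h(x)\|\geqslant1$ and $m_n^\ast=\max_{i\leqslant n}m(x_i)$. Condition 3 gives $Pm^3<\infty$, so $m_n^\ast=o(n^{1/3})$ almost surely by the Borel--Cantelli lemma. We have $\delta/D=s/r$, $1/D=(1-s)/(1-r)$, $0<s<1$ and $\nabla s=s(1-s)z$. Hence, on a fixed closed ball containing $\Theta$,
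\begin{equation}\label{env}
\|g\|\leqslant Cm,\qquad\|\dot g\|\leqslant Cm^2,
\end{equation}
where $C$ denotes a generic constant.

We use the uniform strong law (Jennrich, 1969, Theorem 2): if $a(x;\theta)$ is continuous in $\theta$ on a compact set and is dominated by an integrable function of $x$, then its i.i.d.\ averages converge almost surely to its expectation, uniformly in $\theta$. Applied to cases and controls separately, it gives $\Pn a\to Pa$ uniformly on the ball for $a=m^2$, $g$, $\dot g$, $g^{\otimes2}$ and $s(1-s)z^{\otimes2}$. The limits are continuous in $\theta$ by dominated convergence.

Put
\[
\bar g=\Pn g_0,\qquad \epsilon_n=\|\nabla R(\theta_0)\|+\|\bar g\|,\qquad \xi_n=\nabla R(\theta_0)-G^\top B^{-1}\bar g .
\]

\begin{lem}\label{lem}
Almost surely, the following holds as $n\to\infty$ through the indices with $\epsilon_n\leqslant n^{-1/3}$. Eventually (\ref{primal}) has a solution and every solution satisfies $\nabla l_W(\hat\theta_W,\hat\nu_W)=0$. For any choice of solutions,
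\[
\hat\theta_W-\theta_0=J_W^{-1}\xi_n+o(\epsilon_n).
\]
\end{lem}

\noindent{\it Proof:} \ Fix an outcome for which the almost sure statements above hold. The rest of the argument is deterministic. Note that $\epsilon_nm_n^\ast\to0$.

\medskip
\noindent{\it Step 1: the weights are nearly uniform.} Let $B_n=\Pn(g_0-\bar g)^{\otimes2}$, which tends to $B$, and set
\[
w^\circ=1-\bar g^\top B_n^{-1}(g_0-\bar g).
\]
Then $\Pn w^\circ=1$, $\Pn(w^\circ g_0)=0$ and $\max_i|w_i^\circ-1|=O(\epsilon_nm_n^\ast)\to0$. So $(\theta_0,w^\circ)$ is eventually feasible. Since $\log(1+t)\geqslant t-t^2$ for $|t|\leqslant1/2$,
\[
\Pn\log w^\circ\geqslant-\bar g^\top B_n^{-1}\bar g\geqslant-C\epsilon_n^2 .
\]
The feasible set is compact and the exponential of the objective is continuous. Hence a maximizer $(\hat\theta,\hat w)$ exists, and any maximizer has all $\hat w_i>0$.

Write $\hat w=(1+v)^2$ with $v_i>-1$. The constraint $\Pn\hat w=1$ gives
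\[
\Pn\log\hat w\leqslant2\Pn v=-\Pn v^2 .
\]
Let $d$ be the distance between the $(\alpha^\ast,\beta,\mu)$-parts of $\hat\theta$ and $\theta_0$. By (\ref{deriv}) and Condition 3, the corresponding block of $-\nabla^2R$ converges uniformly on the ball to a continuous positive-definite matrix. Taylor's theorem therefore gives $R(\hat\theta)-R(\theta_0)\leqslant\epsilon_nd-\kappa d^2$ eventually, for a constant $\kappa>0$. As $(\hat\theta,\hat w)$ is at least as good as $(\theta_0,w^\circ)$, we obtain
\[
\kappa d^2+\Pn v^2\leqslant\epsilon_nd+C\epsilon_n^2 .
\]
Thus $d=O(\epsilon_n)$ and $\Pn v^2=O(\epsilon_n^2)$. By $|\hat w-1|\leqslant2|v|+v^2$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\Pn\left(|\hat w-1|\,m^2\right)\leqslant2m_n^\ast\left(\Pn v^2\;\Pn m^2\right)^{1/2}+(m_n^\ast)^2\,\Pn v^2\to0 .
\end{equation}

By (\ref{env}) and (\ref{key}), inserting the weights $\hat w$ does not change the uniform limits of the averages of $g$, $\dot g$ and $g^{\otimes2}$. The constraint $\Pn\{\hat wg(\hat\theta)\}=0$ then shows that every limit point $\theta$ of $\hat\theta$ has $Pg(\theta)=0$. Since $d\to0$, (\ref{ident}) and Condition 5 force $\theta=\theta_0$. Writing $\hat g=g(\hat\theta)$, we conclude that
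\[
\hat\theta\to\theta_0,\qquad \hat B:=\Pn(\hat w\hat g^{\otimes2})\to B,\qquad \hat G:=\Pn\{\hat w\dot g(\hat\theta)\}\to G .
\]

\medskip
\noindent{\it Step 2: an exact equation.} Eventually $\hat\theta$ is interior to $\Theta$ and $\hat B$ is nonsingular. The $w$-gradients of the equality constraints are then linearly independent, because the $\hat w$-weighted Gram matrix of $(1,\hat g^\top)$ is $\mathrm{diag}(1,\hat B)$. Lagrange's rule gives $\lambda$ and $\tau$ such that
\[
1=\hat w_i(\lambda+\tau^\top\hat g_i)\quad(i=1,\ldots,n),\qquad \nabla R(\hat\theta)=\hat G^\top\tau .
\]
Averaging the first equation gives $\lambda=1$. So $\hat\nu_W=\nu_0+\tau$, and by (\ref{lw}) the gradient of $n^{-1}l_W$ at $(\hat\theta,\hat\nu_W)$ has components $\nabla R(\hat\theta)-\hat G^\top\tau=0$ and $-\Pn(\hat w\hat g)=0$. Multiplying the first equation by $\hat g_i$ and averaging gives $\Pn\hat g=\hat B\tau$. Therefore
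\begin{equation}\label{exact}
\nabla R(\hat\theta)=\hat G^\top\hat B^{-1}\,\Pn g(\hat\theta).
\end{equation}
Integrating $\nabla^2R$ and $\Pn\dot g$ along the segment from $\theta_0$ to $\hat\theta$, we get
\begin{align*}
\nabla R(\hat\theta)&=\nabla R(\theta_0)-\{A+c^{-1}L^\top W^{-1}L+o(1)\}(\hat\theta-\theta_0),\\
\Pn g(\hat\theta)&=\bar g+\{G+o(1)\}(\hat\theta-\theta_0).
\end{align*}
So (\ref{exact}) reads $\{J_W+o(1)\}(\hat\theta-\theta_0)=\xi_n+o(\epsilon_n)$. Since $J_W$ is nonsingular and $\xi_n=O(\epsilon_n)$, the lemma follows.\qed

\bigskip

\noindent{\it Proof of Theorem \ref{thm1}:} \ By (\ref{centre}), the averages $\Pn\{(y-s_0)z\}$ and $\bar g$ have mean zero, and their variances are $O(1/n)$. With Condition 4 this gives $\epsilon_n=O_p(n^{-1/2})$. Under the additional hypothesis on $\tilde\mu$, the law of the iterated logarithm in each sample gives $\epsilon_n=o(n^{-1/3})$ almost surely. Lemma \ref{lem} eventually bounds $\|\hat\theta_W-\theta_0\|$ by $C\epsilon_n$, and both assertions follow.\qed

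\bigskip

\noindent{\it Proof of Theorem \ref{thm2}:} \ Since $\epsilon_n=O_p(n^{-1/2})$, Lemma \ref{lem} gives $\hat\theta_W-\theta_0=J_W^{-1}\xi_n+o_p(n^{-1/2})$. By (\ref{deriv}),
\[
\xi_n=\Pn\psi+\frac NnL^\top W^{-1}(\tilde\mu-\mu_0),\qquad \psi=(y-s_0)z-G^\top B^{-1}g_0 .
\]
By (\ref{centre}), the two terms of $\psi$ are centred and orthogonal under $P$. Hence $P\psi=0$ and $P\psi^{\otimes2}=K$.

The first component of $g$ is $(s-r)/\{r(1-r)\}$. Thus, for all $\theta$,
\[
s=r+u^\top g,\qquad u=r(1-r)(1,0^\top)^\top .
\]
Differentiating this identity gives $P\{s_0(1-s_0)z\}=G^\top u$. Multiplying it by $g_0$ gives $P(s_0g_0)=Bu$. Therefore
\[
P(y\psi)=P\{s_0(1-s_0)z\}-G^\top B^{-1}P(s_0g_0)=0 .
\]
Together with $P\psi=0$, this says that $\psi$ has mean zero among the cases and among the controls. The central limit theorem in each sample yields $\sqrt n\,\Pn\psi\to N(0,K)$ in law. The external term of $\sqrt n\,\xi_n$ is independent of $\Pn\psi$, and by Condition 4 it converges to $N(0,c^{-1}L^\top W^{-1}VW^{-1}L)$. This proves (\ref{sigma}).\qed

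\bigskip

The next two proofs adapt the arguments of SLZY and of Qin \& Lawless (1994) to (\ref{sigma}).

\medskip

\noindent{\it Proof of Corollary \ref{cor1}:} \ Take independent $Z_1\sim N(0,K)$ and $Z_2\sim N(0,V/c)$. Then $T_W=J_W^{-1}(Z_1+L^\top W^{-1}Z_2)$ has variance $\Sigma_W$, and $\mathsf{Cov}(T_W,T_V)=J_W^{-1}J_WJ_V^{-1}=J_V^{-1}$. Hence $\Sigma_V=J_V^{-1}$ and $\Sigma_W-\Sigma_V=\mathsf{Var}(T_W-T_V)\geqslant0$.

If $W\to V$ in probability, every subsequence has a further subsequence along which the convergence is almost sure. Along it the proof of Lemma \ref{lem} applies with $J_V$, since it needs only $(N/n)W^{-1}\to c^{-1}V^{-1}$. The proof of Theorem \ref{thm2} and Slutsky's lemma then give the limit $N(0,\Sigma_V)$.\qed

\bigskip

\noindent{\it Proof of Corollary \ref{cor2}:} \ For positive-definite $S$ we have $a^\top S^{-1}a=\max_t(2a^\top t-t^\top St)$. So deleting a coordinate of $a$, with the matching row and column of $S$, cannot increase $a^\top S^{-1}a$. Let $\Pi$ delete the discarded coordinate of $\mu$ from $\theta$, and let $J'$ be the matrix $J_V$ of the reduced problem. The retained components of $g$ do not depend on that coordinate. Applying the observation to the last two terms of
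\[
t^\top J_Vt=t^\top At+(Gt)^\top B^{-1}Gt+c^{-1}(Lt)^\top V^{-1}Lt
\]
gives $t^\top J_Vt\geqslant(\Pi t)^\top J'\,\Pi t$. Hence, for every $a$,
\[
a^\top\Pi J_V^{-1}\Pi^\top a=\max_t\left(2a^\top\Pi t-t^\top J_Vt\right)\leqslant a^\top(J')^{-1}a,
\]
which is the claim.\qed

\bigskip

\noindent{\it Remark (a varying case fraction).} \ The results hold if $n_1/n$ merely converges to a point of $(0,1)$, with $\Sigma_W$ evaluated at the limit. Define all quantities with $r=n_1/n$, which eventually lies in a compact interval $I\subset(0,1)$. Apply the uniform strong law jointly in $(\theta,r)$. Then Lemma \ref{lem} is unchanged, and $\psi$ is still exactly centred in each sample. Lindeberg's theorem applies because $\|\psi\|\leqslant Cm$.

For the almost sure rate of $\epsilon_n$, let $Q_k(r)$ be the $k$th centred partial sum, in either sample, of a component of $(y-s_0)z$ or $g_0$. These functions and their $r$-derivatives are bounded by $Cm$. For a fixed $r'\in I$ we have $\sup_I|Q_k|\leqslant|Q_k(r')|+\int_I|\partial_rQ_k|\,dr$. Doob's inequality thus gives $\E\max_{k\leqslant n}\sup_I|Q_k|^2\leqslant Cn$. The Borel--Cantelli lemma along $n=2^j$ yields $\sup_I|Q_k|=o(k^{2/3})$ almost surely, as required.

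\subsection*{A.2\quad Comparison of the asymptotic variance-covariance matrices}

This subsection only translates notation, and is not used in the proofs above. SLZY write $S_n$ for the gradient of $l_W$ at $(\theta_0,\nu_0)$, omitting its zero $\gamma$-component. Their $A_{jk}$ are, up to sign, the blocks of the expected Hessian of $n^{-1}l_W$, with indices $1,\ldots,5$ standing for $\gamma,\alpha^\ast,\beta,\mu,\nu$. They set
\[
U_W=\begin{pmatrix}0&0&0&A_{15}\\A_{22}&A_{23}&0&A_{25}\\A_{32}&A_{33}&0&A_{35}\\0&0&A_{44}&A_{45}\end{pmatrix},\qquad
M_W=\begin{pmatrix}A_{22}&A_{23}&0&0\\A_{32}&A_{33}&0&0\\0&0&A_{44}&0\\0&0&0&A_{55}\end{pmatrix}.
\]
By (\ref{deriv}) and (\ref{lw}), the blocks $A_{jk}$ with $j,k\in\{2,3\}$ form the nonzero part of $A$, while
\[
A_{44}=(N/n)W^{-1},\qquad(A_{51},A_{52},A_{53},A_{54})=G,\qquad A_{55}=B .
\]
Hence $n^{-1}U_WM_W^{-1}S_n=\xi_n$ and, with $N/n$ replaced by its limit, $U_WM_W^{-1}U_W^\top=J_W$. Their equation (16) is therefore the limiting variance of $J_W^{-1}\sqrt n\,\xi_n$, which is (\ref{sigma}).

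SLZY then evaluate the limiting variance of $n^{-1/2}S_n$ as $M_W+D_W-bb^\top/\{r(1-r)\}$. Here adding $D_W$ replaces the block $A_{44}$ by $c^{-1}W^{-1}VW^{-1}$, and the vector $b$, which they call $c$, equals $U_W^\top e$. The term $M_W+D_W$ alone produces (\ref{sigma}). Since $J_W^{-1}U_WM_W^{-1}b=e$, their final expression is (\ref{printed}). The error lies in the last block of $b$. It is printed as $A_{51}+A_{52}$ and should be $-P(yg_0)=-Bu$. With this replacement $U_WM_W^{-1}b=P(y\psi)=0$, and the extra term disappears.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Deville, J.-C. \& S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\it J. Amer. Statist. Assoc.} {\bf 87}, 376--382.

Duchi, J. C., Glynn, P. W. \& Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. {\it Math. Oper. Res.} {\bf 46}, 946--969.

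Huang, M.-Y., Qin, J. \& Huang, C.-Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. {\it Ann. Math. Statist.} {\bf 40}, 633--643.

Liang, H. \& Chen, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Newey, W. K. \& Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. {\it Econometrica} {\bf 72}, 219--255.

Prentice, R. L. \& Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} {\bf 66}, 403--411.

Qin, J. \& Lawless, J. (1994). Empirical likelihood and general estimating equations. {\it Ann. Statist.} {\bf 22}, 300--325.

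Qin, J. \& Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. {\it Biometrika} {\bf 84}, 609--618.

Qin, J., Zhang, H., Li, P., Albanes, D. \& Yu, K. (2015). Using covariate-specific disease prevalence information to increase the power of case-control studies. {\it Biometrika} {\bf 102}, 169--180.

Shi, H., Liu, X., Zheng, M. \& Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge University Press.

Yuan, M., Li, P. \& Wu, C. (2022). Semiparametric empirical likelihood inference with estimating equations under density ratio models. {\it Electron. J. Statist.} {\bf 16}; arXiv:2102.13232.

Zhang, H., Deng, L., Schiffman, M., Qin, J. \& Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. {\it Biometrika} {\bf 107}, 689--703.

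\endgroup

\end{document}
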